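\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\B}{\mathcal B}
\newcommand{\Fk}{\mathsf F}
\newcommand{\Hv}{\mathsf H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Exact Minimax Constant for Path Norm Constrained\\ Two-layer Neural Networks in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Dadi and Cevher (2024) bounded the excess risk of path norm constrained two-layer ReLU networks by $d^{1/3}n^{-\frac{d+2}{2d+2}}$, where $n$ is the sample size and $d$ the input dimension. They observed that the constant in front of the optimal power of $n$ was unknown and might be exponential in $d$. We determine this constant up to a factor $1+o(1)$. As $n\to\infty$ and then $d\to\infty$, the minimax risk over all bounded input distributions, for Barron radius $R$ and noise level $\varsigma$, is
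\[
(1+o(1))\Big(\frac{e^3}{3\pi\sqrt{2\pi}}\Big)^{1/2}\kappa_d\,R\varsigma\,\frac{\sqrt{\log d}}{d^{3/4}}\;n^{-\frac{d+2}{2d+1}} .
\]
The factor $\kappa_d$ is given by a variational formula. It equals $1$ for the $\ell_2$-path norm, and lies between $0.56$ and $0.64$ for the $\ell_1$-path norm when $d$ is large. Path norm constrained least squares attains this risk, so no estimator improves on it by any fixed factor in this limit. We also give a bound for all $n$ and $d$ with the optimal exponent and a dimension factor of at most $\sqrt{\log 2d}$. The proofs rest on a sharp Kolmogorov width estimate that is uniform over input distributions, and on Beckner's form of the Hausdorff--Young inequality.
\end{abstract}

\section{Introduction}

The capacity of an over-parameterized network is better described by the size of its weights than by its width. For two-layer ReLU networks the usual measure is the path norm (Neyshabur et al., 2015), and the associated function space is the Barron space (Bach, 2017; E et al., 2022). Its appeal is that it can be learned without the curse of dimensionality.

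This claim depends on constants as much as on exponents. The optimal exponent is known (Parhi and Nowak, 2023; Yang and Zhou, 2024), but it exceeds $1/2$ by only about $3/(4d)$, and the bounds that reach it contain an unspecified function of $d$. Liu et al.\ (2024) obtained a polynomial dependence on $d$ at the price of a smaller exponent. We show that this price need not be paid. The optimal constant tends to zero with $d$, and we compute it asymptotically.

\subsection{Problem setting}

Let $(x_i,y_i)_{i=1}^n$ be independent draws from a distribution $\rho$ on $X\times\R$, where $X\subset\R^d$ and $d\ge2$. Write $\rho_X$ for the input distribution, $f_\rho(x)=\E[y\mid x]$ for the target function and $\xi=y-f_\rho(x)$ for the noise. With $\sigma(t)=\max\{t,0\}$ and $\phi_w(x)=\sigma(\ip wx)$, a network and its $\ell_p$-path norm are
\[
f_\theta=\frac1m\sum_{j=1}^mc_j\phi_{w_j},\qquad \|\theta\|_{\mathcal P}=\frac1m\sum_{j=1}^m|c_j|\,\|w_j\|_p .
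\]
We treat $p=1$, the case of Liu et al.\ (2024), together with $p=2$. A bias term corresponds to a constant coordinate of $x$.

\emph{Moment hypothesis:} for some $M\ge\varsigma>0$,
\begin{equation}\label{eq:moment}
\E[\,|\xi|^j\mid x]\le\tfrac12\,j!\,\varsigma^2M^{j-2},\qquad j=2,3,\dots
\end{equation}
Liu et al.\ assume $\E[|y|^j\mid x]\le C_0\,j!\,M_0^j$. This implies \eqref{eq:moment}, with $\varsigma^2$ any positive upper bound on the conditional variance and $M$ large enough.

For $p=1$, $d\ge5$ and a target of Barron norm at most $R$, their main theorem bounds the excess risk of a clipped global minimizer, with probability $1-\delta$, by a multiple of
\begin{equation}\label{eq:old}
\lambda+\frac{R^2}m+R^2d^{1/3}\,n^{-\frac{d+2}{2d+2}}\log\frac4\delta+(\text{clipping error}),
\end{equation}
where $\lambda$ is the regularization parameter. We ask for the true size of the third term, and whether another estimator could make it smaller.

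\subsection{Contributions and technical challenges}

\begin{itemize}
\item We bound the Kolmogorov width of the set of neurons with the asymptotically correct constant (Proposition~\ref{prop:width}). The bound holds uniformly over all input distributions, including empirical ones. The difficulty is that these may concentrate near many hyperplanes.
\item We determine the minimax risk up to a factor $1+o(1)$ and show that the estimator of Liu et al.\ attains it (Theorem~\ref{thm:main}). This is our main result. It requires counting, with the exact exponent, the neurons that remain nearly orthogonal once their low frequencies are removed.
\item We improve \eqref{eq:old} for every $n$ and $d$, in both the exponent and the dimension factor, and we remove the clipping (Theorem~\ref{thm:finite}).
\end{itemize}

\subsection{Organization and notations}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:erm} defines the estimator. Section~\ref{sec:main} states the results. Section~\ref{sec:frame} reduces the theorems to four propositions, and the appendices complete the proofs. Throughout,
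\[
D=d-1,\qquad \gamma=\frac{d+2}{2d+1}=\frac{D+3}{2D+3}.
\]
The norm of $L^2(\rho_X)$ is $\|\cdot\|_\rho$, and $\ip fg_n=\frac1n\sum_if(x_i)g(x_i)$, with norm $\|\cdot\|_n$. We write $|\cdot|$ for Euclidean length, volume or cardinality, $\aconv$ for the absolutely convex hull, and $\Hv=1_{(0,\infty)}$. The Euclidean unit sphere $\Sp\subset\R^d$ has area $|\Sp|$. Integrals over it refer to the uniform probability measure.

Constants $C$ are universal, and constants $C_d$ depend only on $d$. The symbol $o(1)$ denotes a deterministic quantity with $\lim_{d\to\infty}\limsup_{n\to\infty}|o(1)|=0$, uniformly in $\rho$, for fixed $R,\varsigma,M$.

\section{Related Works and Preliminaries}\label{sec:related}

\noindent{\bf Barron balls:} Let $\B(R)$ be the set of functions $\int\phi_w\,d\alpha(w)$, where $\alpha$ is a signed measure on $\{\|w\|_p=1\}$ with total variation at most $R$. For $p=1$ this is the Barron ball of E et al.\ (2022). By homogeneity, $f_\theta\in\B(\|\theta\|_{\mathcal P})$. On a finite sample, $\B(1)$ coincides with $\aconv\{\phi_w:\|w\|_p=1\}$.

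\medskip\noindent{\bf Rates of approximation and estimation:} Siegel and Xu (2024) found the orders of the metric entropy and of the Kolmogorov width for Lebesgue measure in a fixed dimension. Bach (2017) and Wu and Long (2022) studied the uniform measure on the sphere through spherical harmonics. For $D$ inputs and a bias, Parhi and Nowak (2023) identified the minimax exponent $\gamma$.

The closest upper bounds are those of Yang and Zhou (2024) for $p=2$ and of Li et al.\ (2026) for $p=1$. Both have the form $C_d\,n^{-\gamma}\log n$ with $C_d$ unspecified. Klusowski and Barron (2017) gave lower bounds for ridge combinations in high dimension. To our knowledge, no published result gives the leading constant.

\medskip\noindent{\bf Exact constants:} The classical examples are Sobolev ellipsoids (Pinsker, 1980) and $\ell_q$ balls in the Gaussian sequence model (Donoho and Johnstone, 1994). Both use an orthogonal basis. Our formula has the shape of the second result, radius times detection threshold, although neurons form a continuous and strongly correlated dictionary.

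\medskip\noindent{\bf Borrowed techniques:} Counting dimensions by phase space volume is classical; see Landau (1967) and Birman and Solomyak (1977). Lemma~\ref{lem:slab} adapts the $L^2$ argument of C\'ordoba (1977). The sample error combines Maurey's sampling with chaining, as in work on convex hulls by Ball and Pajor (1990) and Bellec (2019). Localization follows Bartlett et al.\ (2005). The lower bound establishes a ``nothing'' phase of the kind studied by Niles-Weed and Zadik (2020).

\section{Empirical risk minimization under the path norm}\label{sec:erm}

As in the main theorem of Liu et al.\ (2024), the estimator is
\begin{equation}\label{eq:erm}
\theta^\star\in\argmin_{\|\theta\|_{\mathcal P}\le R}\ \frac1n\sum_{i=1}^n(y_i-f_\theta(x_i))^2+\lambda\|\theta\|_{\mathcal P},\qquad\lambda\ge0 .
\end{equation}
Our results hold for every measurable choice of a global minimizer.

The choice of norm enters through one number. Let $p'$ be the conjugate exponent of $p$. For $u,v\in\Sp$ put $a(u)=1/\|u\|_{p'}$ and $b(v)=1/\|v\|_p$. The Funk transform $\Fk f(v)$ is the mean of $f$ over $\Sp\cap v^\perp$.

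\begin{definition}[Shape factor]\label{def:kappa}
For a positive continuous function $\mu$ on $\Sp$, let
\begin{equation}\label{eq:AB}
A=(\mu a^2)^{1/(D+3)},\qquad B=\big(b^2\,\Fk(A^D)\big)^{1/3},\qquad I(\mu)=\int_\Sp B^D\,\Fk(A^D).
\end{equation}
Set $\kappa_d=\sup\{I(\mu)^{3/(2D)}:\int\mu=1\}$.
\end{definition}

In the proofs, $\mu$ is the density of input directions. The neuron $v$ is resolved near the input $u$ up to a frequency proportional to $A(u)B(v)$. Then $I(\mu)$ counts the degrees of freedom needed to do so.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Bounded data]\label{as:1}
The support of $\rho_X$ lies in $X=\{x:\|x\|_{p'}\le1\}$.
\end{assumption}
\begin{assumption}[Barron target]\label{as:2}
$f_\rho\in\B(R)$.
\end{assumption}

Let $\mathfrak P$ be the set of all $\rho$ that satisfy these assumptions and \eqref{eq:moment}. No density is required, and the noise may depend on $x$.

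\subsection{Shape factor and Kolmogorov width}

Both results of this subsection are proved in Appendix~\ref{app:width}.

\begin{lemma}[Shape factor]\label{lem:kappa}
If $p=2$, then $\kappa_d=1$. If $p=1$, then
\[
0.562<(3/2)^{1/4}(2/\pi)^{3/2}\le\liminf_{d\to\infty}\kappa_d\le\limsup_{d\to\infty}\kappa_d\le2/\pi<0.637 .
\]
\end{lemma}

Define
\[
c_*=\Big(\frac{e^3}{3\pi\sqrt{2\pi}}\Big)^{1/2}=0.922\ldots,\qquad \tau(N)=c_*\kappa_d\,d^{-5/4}N^{-\frac3{2D}} .
\]

\begin{proposition}[Width]\label{prop:width}
There are numbers $\epsilon_d\to0$ and $N_0(d)$ with the following property. For $d\ge4$, $N\ge N_0(d)$ and every probability measure $\rho_X$ on $X$, there is a function space $V$ of dimension at most $N$ such that, whenever $\|w\|_p\le1$, some $g\in V$ satisfies
\[
\|\phi_w-g\|_\rho\le(1+\epsilon_d)\,\tau(N),\qquad \sup_X|\phi_w-g|\le1 .
\]
\end{proposition}

\subsection{Convergence rates of the excess risk}

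\begin{theorem}[Exact constant]\label{thm:main}
Fix $p\in\{1,2\}$, $R>0$ and $M\ge\varsigma>0$, and put
\[
r_n=c_*\,\kappa_d\,R\varsigma\,\frac{\sqrt{\log d}}{d^{3/4}}\;n^{-\frac{d+2}{2d+1}} .
\]
If $m\ge n$ and $0\le\lambda\le2r_n/R$ in \eqref{eq:erm}, then
\[
(1-o(1))\,r_n\ \le\ \inf_{\hat f}\sup_{\rho\in\mathfrak P}\E\|\hat f-f_\rho\|_\rho^2\ \le\ \sup_{\rho\in\mathfrak P}\E\|f_{\theta^\star}-f_\rho\|_\rho^2\ \le\ (1+o(1))\,r_n ,
\]
where the infimum is over all estimators. Moreover, $\|f_{\theta^\star}-f_\rho\|_\rho^2\le(1+o(1))r_n$ with probability at least $1-3/n$.
\end{theorem}

\noindent{\bf Remark:} \textit{i}) For the $\ell_1$-path norm and large $d$, the number $c_*\kappa_d$ lies between $0.51$ and $0.59$.\\
\textit{ii}) The choices $\lambda=0$ and $\lambda=1/n$ are both allowed, so the noise level need not be known.\\
\textit{iii}) The lower bound uses Gaussian noise and one known input distribution that does not depend on $n$.\\
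\textit{iv}) The limit in $n$ is taken first. The ratio of $n^{-1/2}$ to $n^{-\gamma}$ stays bounded while $n\le C^d$, so the optimal exponent only matters beyond that range.

\medskip
The next theorem covers all sample sizes. For a sufficiently large universal constant $c_0$, let
\[
\bar r_n=\sqrt{\log 2d}\;n^{-\gamma}\quad\text{if }n<c_0^d,\qquad \bar r_n=d^{-1/2}n^{-\gamma}\quad\text{if }n\ge c_0^d .
\]
In both cases $\bar r_n\ge1/n$.

\begin{theorem}[Finite samples]\label{thm:finite}
Let $p=1$ and $\rho\in\mathfrak P$. For all $d\ge2$, $n,m\ge1$, $\lambda\ge0$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\|f_{\theta^\star}-f_\rho\|_\rho^2\le C\Big(\lambda R+\frac{R^2}m+(R+M)^2\,\bar r_n\log\frac4\delta\Big).
\]
\end{theorem}

\noindent{\bf Discussion on the constant:} About $N=n^{1-\gamma}$ linear features can be learned directly. Each neuron leaves a remainder of norm about $\tau(N)$, and there are about $K=N d^{d/2}$ nearly orthogonal remainders. Estimation over an $\ell_1$ ball in such a dictionary costs $R\varsigma\tau(N)\sqrt{2\log(K/N)/n}$, which is $r_n$. The proofs make each of these steps precise.

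\section{Proof framework}\label{sec:frame}

\noindent\underline{\bf 1) Error decomposition:} Put $g=f_{\theta^\star}-f_\rho$ and $P=\|\theta^\star\|_{\mathcal P}$.

\begin{proposition}\label{prop:dec}
For $0<\alpha\le1$,
\[
\Big(1-\frac\alpha2\Big)\|g\|_n^2\le\ip\xi g_n+\frac\lambda2(R-P)+\frac{R^2}{2\alpha m}.
\]
\end{proposition}
\begin{proof}
The function $f_\rho+(1-\alpha)g$ lies in $\B(P')$, where $P'=P+\alpha(R-P)\le R$. Draw $m$ independent neurons from its integral representation. The resulting network is unbiased, has path norm at most $P'$, and has pointwise variance at most $R^2/m$. Comparing its expected objective with that of $\theta^\star$ gives
\[
\|\xi-g\|_n^2+\lambda P\le\|\xi-(1-\alpha)g\|_n^2+\lambda P'+R^2/m .
\]
Expand and divide by $2\alpha$.
\end{proof}

\noindent\underline{\bf 2) Sample error:} The next two propositions are proved in Appendix~\ref{app:sample}.

\begin{proposition}\label{prop:noise}
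Fix $x_1,\dots,x_n\in X$ and $f_0\in\B(R)$. Let the $\xi_i$ be independent and centered, and let them satisfy \eqref{eq:moment}.
\begin{enumerate}
\item[(a)] Suppose that $p=1$ or $n\ge c_0^d$, and that $1\le t\le1/\bar r_n$. With probability at least $1-2e^{-t}$, all $f\in\B(R)$ satisfy
\[
\ip\xi{f-f_0}_n\le CM\big(\sqrt{t\bar r_n}\,\|f-f_0\|_n+Rt\bar r_n\big).
\]
\item[(b)] With probability at least $1-2/n$, all $P\le R$ and $f\in\B(P)$ satisfy
\[
\ip\xi{f-f_0}_n\le\big(P/R+o(1)\big)r_n+o(1)\sqrt{r_n}\,\|f-f_0\|_n .
\]
\end{enumerate}
\end{proposition}

\noindent\underline{\bf 3) Comparison of norms:} The passage to $L^2(\rho_X)$ must not lose a constant factor.

\begin{proposition}\label{prop:norm}
(a) Under the conditions of Proposition~\ref{prop:noise}(a), with probability at least $1-e^{-t}$, all $f\in\B(1)$ satisfy $\|f\|_\rho^2\le2\|f\|_n^2+Ct\bar r_n$.

(b) Fix $d$ and $c>0$. There are $\eta_n\to0$, independent of $\rho_X$, such that with probability at least $1-1/n$, all $f\in\B(1)$ satisfy $\|f\|_\rho^2\le\max\{cn^{-\gamma},(1+\eta_n)\|f\|_n^2\}$ once $n$ is large.
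\end{proposition}

\noindent\underline{\bf 4) Lower bound:} This is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
For each $d$ there is a distribution $\rho_X$ on $X$ such that, under independent $\mathcal N(0,\varsigma^2)$ noise, $\inf_{\hat f}\sup_{f_\rho\in\B(R)}\E\|\hat f-f_\rho\|_\rho^2\ge(1-o(1))r_n$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:finite}]
Note that $g\in\B(2R)$, so $\|g\|_\rho^2\le4R^2$.

For Theorem~\ref{thm:main}, combine Proposition~\ref{prop:dec}, with $\alpha=1/d$, and Proposition~\ref{prop:noise}(b). Since $Pr_n/R+\lambda(R-P)/2\le r_n$, we get $\|g\|_n^2\le(1+o(1))r_n$. Apply Proposition~\ref{prop:norm}(b) to $g/(2R)$, with $cn^{-\gamma}=r_n/(4R^2)$. This gives the bound in probability. The exceptional event adds at most $12R^2/n$ to the expectation. The lower bound is Proposition~\ref{prop:lower}, because Gaussian noise satisfies \eqref{eq:moment}.

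For Theorem~\ref{thm:finite}, put $t=\log(4/\delta)$. The claim is trivial if $t\bar r_n>1$. Otherwise take $\alpha=1$ and use part (a) of Propositions~\ref{prop:noise} and~\ref{prop:norm}.
\end{proof}

\section{Conclusion and discussion}

The minimax constant of the Barron ball decays like $d^{-3/4}\sqrt{\log d}$, and path norm constrained least squares is asymptotically efficient.

Three limitations remain. Theorem~\ref{thm:main} does not say how large $n$ must be for a given $d$, because Proposition~\ref{prop:width} uses compactness. For $p=1$ we bracket $\kappa_d$ but do not find its limit. Finally, the least favourable distribution has no constant coordinate, so for inputs required to have one we claim only the upper bounds.

\appendix

\section{Estimation of the shape factor and the width}\label{app:width}

Let $\omega_D$ be the volume of the Euclidean unit ball of $\R^D$. Let $q_d$ be the density at $0$ of $\ip uv$, for $u$ uniform on $\Sp$. Then
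\begin{equation}\label{eq:vol}
q_d=\frac{D\omega_D}{|\Sp|}\sim\sqrt{\frac d{2\pi}},\qquad \omega_D|\Sp|=\frac{2(2\pi)^D}{D!}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:kappa}}

Put $\alpha=\int a^d$ and $\beta=\int b^d$. These are the volumes of the $\ell_{p'}$ and $\ell_p$ unit balls, divided by $\omega_d$. H\"older's inequality and Lemma~\ref{lem:aux}(ii) give
\[
I(\mu)=\int b^{\frac{2D}3}\,\Fk(A^D)^{\frac{d+2}3}\le\beta^{\frac{2D}{3d}}\|\Fk(A^D)\|_{L^d}^{\frac{d+2}3}\le\beta^{\frac{2D}{3d}}\Big(\int A^d\Big)^{\frac{D(d+2)}{3d}} .
\]
If $\int\mu=1$, H\"older's inequality also gives $\int A^d\le\alpha^{2/(d+2)}$. Hence $\kappa_d\le(\alpha\beta)^{1/d}$. For $p=2$ this bound is $1$, and $\mu=1$ attains it. For $p=1$, we have $(\alpha\beta)^{1/d}=(4^d/(d!\,\omega_d^2))^{1/d}\to2/\pi$.

For the lower bound take $\mu=a^d/\alpha$, so that $A=\alpha^{-1/(d+2)}a$. By H\"older's inequality,
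\[
\int b^D\,\Fk(a^D)\le(\alpha\beta)^{\frac D{d+2}}I(\mu)^{\frac3{d+2}} .
\]
Let $x$ and $w$ be independent and uniform in the cube and in the $\ell_1$ ball. In polar coordinates, the density of $\ip xw$ at $0$ is $q'=q_d(d/D)^2(\alpha\beta)^{-1}\int b^D\Fk(a^D)$. Therefore
\[
\kappa_d^{2D/(d+2)}\ge(D/d)^2(\alpha\beta)^{3/(d+2)}q'/q_d .
\]
We can write $w=z/(\|z\|_1+z_0)$, with independent standard Laplace variables $z_1,\dots,z_d$ and a standard exponential $z_0$. So $\sqrt d\,\ip xw$ converges in law to $\mathcal N(0,2/3)$. Its density is a mixture of even log-concave densities, and hence is largest at $0$. It follows that $\liminf q'/q_d\ge\sqrt{3/2}$, which proves the lemma. \qed

\subsection{Two lemmas}

Fix $d\ge4$. From here on, $O(\cdot)$ refers to a frequency $k\to\infty$, with constants that may depend on all objects fixed beforehand.

Let $\vartheta\le2d$ be a smooth probability density supported in $[1-1/d,1]$, and let $\Theta(y)=\int_0^{|y|}\vartheta$. Define the even function
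\begin{equation}\label{eq:psi}
\psi(t)=-\frac1\pi\int_0^\infty\frac{\Theta(y)}{y^2}\cos(yt)\,dy=-\frac1\pi\int\frac{\vartheta(s)}s\int_1^\infty\frac{\cos(rst)}{r^2}\,dr\,ds .
\end{equation}
It is continuous and decays faster than any power. The Fourier transform of $(\sigma-\psi)''$ is $1-\Theta$, so $\sigma-\psi$ has spectrum in $[-1,1]$. Also
\begin{equation}\label{eq:psinorm}
\frac1{3\pi}\le\|\psi\|_2^2=\frac1\pi\int_0^\infty\frac{\Theta^2}{y^4}\,dy\ \le\ \int\sigma\psi=\frac1\pi\int_0^\infty\frac{\Theta}{y^4}\,dy\le\frac{(1-1/d)^{-3}}{3\pi}.
\end{equation}
Put $\tau_k^2=q_d\|\psi\|_2^2k^{-3}$. By \eqref{eq:vol}, \eqref{eq:psinorm} and Stirling's formula,
\begin{equation}\label{eq:match}
\frac{\tau_k}{\tau(N)}\to1\ \text{ as }d\to\infty,\quad\text{uniformly for}\quad \frac12\le\frac{N\,D!}{k^D\kappa_d^{2D/3}}\le100 .
\end{equation}

\begin{lemma}\label{lem:fourier}
Let $\mu,A,B$ be as in \eqref{eq:AB}. There is a continuous function $\Phi\ge0$ on $\Sp\times\Sp\times\R$, with $(1+t^2)\Phi$ bounded and
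\[
\int\Phi(u,v,t)\,dt\le\|\psi\|_2^2\,(A(u)B(v))^{-3},
\]
for which the following holds. For large $k$, some space of dimension at most $17k^DI(\mu)/D!$ contains functions $g_v$ with
\[
|\phi_v(u)-g_v(u)|\le k^{-1}\Phi(u,v,k\ip uv)^{1/2}+O(k^{-2})\qquad\text{for all }u,v\in\Sp .
\]
\end{lemma}

\begin{proof}
For $c\in\Sp$ let $\Omega_c=\{y\in c^\perp:|y|\le A(c)B(y/|y|)\}$. This set is symmetric. Since $\Fk$ is self-adjoint, $\int|\Omega_c|\,dc=\omega_DI(\mu)$.

A patch is a set $Q=\{(c+z)/|c+z|:z\in T_Q\}$, where $T_Q$ is an open cube centered at $0$ in $c^\perp$ and $c=c_Q\in\Sp$. By Vitali's covering theorem and compactness, $\Sp$ has finite covers by arbitrarily small patches with
\[
\sum_Q|T_Q|\,|\Omega_{c_Q}|\le2|\Sp|\,\omega_DI(\mu).
\]
Fix such a cover and a subordinate continuous partition of unity $(\chi_Q)$.

If $|\ip cv|$ exceeds the diameter of $T_Q$, then $\phi_v$ is linear on $Q$, and we use it as its own approximant there. Otherwise let $k'=kB(v)\sup_QA$ and
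\[
G(z)=(\sigma-\psi)\big(k'\ip{c+z}v\big)/k' .
\]
For $u=(c+z)/|c+z|$, put $\beta_Q=B(v)\sup_QA/\ip uc\ge A(u)B(v)$. Then
\[
\phi_v(u)-\ip uc\,G(z)=\psi(k\beta_Q\ip uv)/(k\beta_Q).
\]
The spectrum of $G$ lies on a segment of half-length at most $k'$, parallel to the projection of $v$ on $c^\perp$. If the patches are small enough, uniform continuity of $A$ and $B$ places this segment in $(3/2)^{1/D}k\Omega_c$.

Multiply $G$ by a fixed smooth cutoff that equals $1$ on $T_Q$ and is supported inside a cube of volume $2|T_Q|$. Expand the product in a Fourier series on that cube, and keep the frequencies in $2^{1/D}k\Omega_c$. We have $|G(z)|=O(1+|z|)$ uniformly in $k$ and $v$. So a coefficient at distance $\Delta$ from the spectrum of $G$ is $O(\Delta^{-j})$ for every $j$, and the discarded terms sum to $O(k^{-2})$.

By \eqref{eq:vol}, the total number of retained frequencies is asymptotic to
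\[
\sum_Q\frac{2|T_Q|\cdot2k^D|\Omega_{c_Q}|}{(2\pi)^D}\le\frac{16k^DI(\mu)}{D!}.
\]
The linear functions add $O(1)$ dimensions. Glue the approximants with $(\chi_Q)$. By convexity, $\Phi=\sum_Q\chi_Q(u)\beta_Q^{-2}\psi(\beta_Qt)^2$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $\Phi$ be continuous with $(1+t^2)\Phi$ bounded. For a measure $\alpha$ on $\Sp$, put $T_k\alpha(v)=k\int\Phi(u,v,k\ip uv)\,d\alpha(u)$. Let $\alpha_k$ be positive measures that give mass $O(\max\{r,k^{-1/2}\}^D)$ to every ball of radius $r$. Suppose they converge weakly to a measure with bounded density $\mu_\infty$. Then, in $L^1(\Sp)$,
\[
T_k\alpha_k(v)\longrightarrow q_d\,\Fk\Big(\mu_\infty\int\Phi(\cdot,v,t)\,dt\Big)(v).
\]
\end{lemma}

\begin{proof}
For a fixed continuous density in place of $\alpha_k$, the substitution $t=k\ip uv$ gives uniform convergence. The operators $T_k$ are uniformly bounded on $L^1$, so $T_k\mu_\infty$ has the stated limit.

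Next, $\|T_k(\alpha_k-\mu_\infty)\|_{L^2}^2$ is the integral against $(\alpha_k-\mu_\infty)^{\otimes2}$ of
\[
\Gamma_k(u,u')=k^2\int\Phi(u,v,k\ip uv)\,\Phi(u',v,k\ip{u'}v)\,dv .
\]
Let $s$ be the sine of the angle between $u$ and $u'$. The projection of $v$ on a plane has density $\frac{d-2}{2\pi}(1-|y|^2)^{(d-4)/2}$ on the unit disc. Hence
\begin{equation}\label{eq:cordoba}
|\Gamma_k|=O(\min\{k,1/s\}),
\end{equation}
and on $\{s\ge\epsilon\}$ the functions $\Gamma_k$ converge uniformly to a continuous function.

Split the integral with a continuous cutoff between $s=\epsilon$ and $s=2\epsilon$. The part supported on $\{s\ge\epsilon\}$ tends to zero by weak convergence. By the mass bound and dyadic summation, the other part is $O(k^{1-D/2}+\epsilon^{D-1})$. Let $k\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:width}}

Define $k$ by $N=100k^D\kappa_d^{2D/3}/D!$. Let $\alpha_k$ be the law of $x/|x|$, ignoring $x=0$. By homogeneity and \eqref{eq:match}, it suffices to find an $N$-dimensional space of functions on $\Sp$ that contains, for each $v\in\Sp$, a function $g$ with
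\[
b(v)\,\|a(\phi_v-g)\|_{L^2(\alpha_k)}\le(1+3/d)\tau_k,\qquad \sup_\Sp|\phi_v-g|=O(1/k).
\]
We call the left side of the first inequality the weighted error. If the proposition failed, there would be a sequence of counterexamples with $N\to\infty$. So it is enough to construct the spaces along a subsequence of an arbitrary sequence $(\alpha_k)$.

\medskip\noindent{\bf Step 1: Two rough approximations.} Let $N'=\lfloor N/(10d)\rfloor$. Apply Lemma~\ref{lem:aux}(i) to the boundary of a cube. For any measure of mass at most one on $\R^d$, it gives $N'$ vectors $v_j$ such that each $\Hv(\ip v\cdot)$, $v\ne0$, is within $C_dk^{-1/2}$ in $L^2$ of some $\Hv(\ip{v_j}\cdot)$. We use this in the identities
\begin{align*}
\phi_v(u)-\phi_{v'}(u)&=\ip{v-v'}u\int_0^1\Hv(\ip{v'+t(v-v')}u)\,dt,\\
\phi_v(u)-\phi_v(u')&=\ip v{u-u'}\int_0^1\Hv(\ip v{u'+t(u-u')})\,dt .
\end{align*}

(a) By the first identity, the span of the $dN'$ functions $u_l\Hv(\ip{v_j}u)$ approximates $\phi_v-\phi_{v'}$ whenever $|v-v'|\le r<1$. The $L^2(\alpha_k)$ error is at most $C_drk^{-1/2}$, and the uniform error is at most $r$.

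(b) Suppose $E\subset\Sp$ is covered by $N'$ balls of radius $r$, and let $u'$ be the center assigned to $u\in E$. Choose the $v_j$ for the image of $\alpha_k|_E\otimes dt$ under $(u,t)\mapsto u'+t(u-u')$. In the second identity, replace $v$ by $v_j$ inside $\Hv$. This approximates every $1_E\phi_v$, with the same error bounds, from a space of dimension $(d+1)N'\le N/5$.

Fix $\eta>0$, depending only on $d$, so that for $r=\eta/k$ both weighted errors are at most $\tau_k/d$.

\medskip\noindent{\bf Step 2: Removing concentrated inputs.} Let $E$ be the set of $u$ for which the ball of radius $k^{-1/2}$ about $u$ has $\alpha_k$-mass greater than $Lk^{-D/2}$. At most $k^{D/2}/L$ such balls can be disjoint. Hence $E$ is covered by $C_d(k/\eta)^D/L$ balls of radius $\eta/k$. Fix $L$ so that this number is at most $N'$, and use (b) on $E$.

The restriction $\alpha_k'$ of $\alpha_k$ to $\Sp\setminus E$ satisfies the mass bound of Lemma~\ref{lem:slab}. Along a subsequence it converges weakly. The limit has a bounded density $\mu_\infty$ with $\int\mu_\infty\le1$.

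\medskip\noindent{\bf Step 3: Most neurons.} Given $\delta>0$, choose a continuous $\mu\ge1/d$ with $\int\mu\le1+2/d$ and $\int(\mu_\infty-\mu)_+\le\delta$. The functional $I$ is homogeneous of degree $D/3$, so $I(\mu)\le2\kappa_d^{2D/3}$. On $\Sp\setminus E$ we use Lemma~\ref{lem:fourier}, which costs at most $0.34N$ dimensions.

The weighted error there is at most $k^{-3/2}J_k(v)^{1/2}+O(k^{-2})$, where
\[
J_k(v)=k\,b(v)^2\int a(u)^2\,\Phi(u,v,k\ip uv)\,d\alpha_k'(u).
\]
By \eqref{eq:AB}, $b^2B^{-3}\Fk(\mu a^2A^{-3})=1$. So Lemma~\ref{lem:slab} shows that $J_k$ converges in $L^1$ to a function bounded by
\[
q_d\|\psi\|_2^2\Big[1+b^2B^{-3}\,\Fk\big((\mu_\infty-\mu)_+a^2A^{-3}\big)\Big].
\]
Since $\mu\ge1/d$, the second summand has integral at most $C_d\delta$. By Markov's inequality, for large $k$ the weighted error on $\Sp\setminus E$ is at most $(1+\frac2{3d})\tau_k$ for all $v$ outside a set $U$ of measure at most $C_d\delta$.

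\medskip\noindent{\bf Step 4: All neurons.} Add the space from (a). If $v$ is within $\eta/k$ of some $v'\notin U$, approximate $\phi_{v'}$ by Steps 2 and 3, and $\phi_v-\phi_{v'}$ by (a). Since $b(v)/b(v')\to1$ uniformly, the total weighted error is at most $(1+3/d)\tau_k$ for large $k$.

Around every other $v$, the ball of radius $\eta/k$ lies in $U$. These points therefore have an $\eta/k$-net of size at most $C_d\delta(k/\eta)^D$. Choose $\delta$ so that this is at most $N/10$. Add the neurons of the net to the space, and use (a) again.

The total dimension is at most $(0.2+0.34+0.1+0.1)N$, and all uniform errors are $O(1/k)$. \qed

\section{Proofs for the sample error}\label{app:sample}

In the first two subsections, functions are identified with their vectors of values on the sample.

\subsection{Decomposition and sampling}

\begin{lemma}\label{lem:chain}
Let $0<\epsilon\le1/2$, $N\ge136^D$, $L\ge0$ and $J=\lceil\log5n\rceil$. Then
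\[
\B(1)\subset V_0+\aconv\{\phi_w:w\in W_0\}+\sum_{j=1}^J\aconv E_j+[-1/n,1/n]^n .
\]
Here $\dim V_0\le N$, and $W_0$ consists of at most $Ne^L$ vectors with $\|w\|_p\le1+\epsilon$. Moreover $|E_j|\le Ne^{L+2dj}$, and every $f\in E_j$ satisfies
\[
\|f\|_n\le\frac C{\epsilon d}\,N^{-\frac3{2D}}e^{-\frac L{2D}-j},\qquad \|f\|_\infty\le\frac Cd\,N^{-\frac1D}.
\]
\end{lemma}

\begin{proof}
Take an $\epsilon/2$-net $\{z_l\}$ of the $\ell_{p'}$ unit sphere with at most $(5/\epsilon)^d$ points, and let $W=\{w:\max_l\ip w{z_l}=1\}$. This set lies in at most $(5/\epsilon)^d$ hyperplanes, and $1\le\|w\|_p\le1+\epsilon$ on it. Hence $\B(1)\subset\aconv\{\phi_w:w\in W\}$. In the same way, write each $x\in X$ as $\beta(x)\bar x$, where $0\le\beta\le1$, $\|\bar x\|_{p'}\le2$, and $\bar x$ lies in one of $5^d$ hyperplanes.

Let $G=\lfloor N^{1/D}/136\rfloor$. Let $V_0$ consist of $\beta(x)$ times polynomials of degree at most $DG$ in $\bar x$. Its dimension is at most $5^d\binom{D+DG}D\le(136G)^D\le N$. By Lemma~\ref{lem:aux}(iv), some polynomial $q$ of degree less than $DG$ has
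\[
T:=\int_{-4}^4|\Hv-q|\le Cd^{-1}N^{-1/D}.
\]
Put $e_w(x)=\beta(x)\int_0^{\ip w{\bar x}}(\Hv-q)$. Then $\phi_w-e_w\in V_0$, and
\[
|e_w(x)-e_{w'}(x)|\le\int_{-4}^4\big|\Hv(\ip w{\bar x}-t)-\Hv(\ip{w'}{\bar x}-t)\big|\,|\Hv-q|(t)\,dt\le T .
\]
Apply Lemma~\ref{lem:aux}(i) to the product of the empirical law of $\bar x$ and $|\Hv-q|\,dt/T$. For each $K\ge1$ it gives a net in $W$ of at most $K$ points and radius $CT\epsilon^{-1}K^{-1/(2D)}$, for the distance $\|e_w-e_{w'}\|_n$.

For $0\le j<J$, let $W_j$ be this net with $K=Ne^{L+2dj}$. Let $W_J$ be a $1/n$-net of $W$ in $\ell_p$, of size at most $(5n)^d$. Link each $w\in W_j$ to a nearest $w'\in W_{j-1}$, and let $E_j$ be the set of differences $e_w-e_{w'}$. Telescoping proves the claim.
\end{proof}

\begin{lemma}\label{lem:sample}
Suppose $\B(1)\subset V+\sum_j\aconv E_j+[-1/n,1/n]^n$, where $\|f\|_n\le\Delta_j$ and $\|f\|_\infty\le h_j$ for $f\in E_j$. For integers $s_j\ge1$, $0<\epsilon\le1/2$ and $1\le t\le n$, put
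\[
\Lambda=t+(\dim V+2)\log\frac3\epsilon+\sum_js_j\log\Big(e+\frac{3e|E_j|}{s_j}\Big),\qquad \Delta^2=\sum_j\frac{\Delta_j^2}{s_j}.
\]
In the setting of Proposition~\ref{prop:noise}, with probability at least $1-2e^{-t}$, all $P\le R$ and $f\in\B(P)$ satisfy
\[
\ip\xi{f-f_0}_n\le\frac\varsigma{1-\epsilon}\sqrt{\frac{2\Lambda}n}\big(\|f-f_0\|_n+P\Delta\big)+CMR\Big(1+\sum_jh_j\Big)\frac\Lambda n .
\]
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the set of sums $\sum_j\tilde f_j$, where $\tilde f_j$ is an average of $s_j$ elements of $E_j\cup(-E_j)\cup\{0\}$. Counting multisets shows that $\log|\mathcal Q|$ is at most the last sum in $\Lambda$.

Consider the norm $\mathsf N(y)=\varsigma\sqrt{2\Lambda/n}\,\|y\|_n+M\Lambda\|y\|_\infty/n$. For $q\in\mathcal Q$, its unit sphere in $V+\R f_0+\R q$ has an $\epsilon$-net of size at most $(3/\epsilon)^{\dim V+2}$. Apply Lemma~\ref{lem:aux}(v) and a union bound. With probability at least $1-e^{-t}$, we get $\ip\xi y_n\le\mathsf N(y)/(1-\epsilon)$ on all these spaces. The same lemma, applied to the $2^n$ sign vectors, gives $\frac1n\sum|\xi_i|\le CM$ with probability at least $1-e^{-t}$.

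Fix $\xi$ in both events. Write $f=v+P\sum_jf_j+e$, with $v\in V$, $f_j\in\aconv E_j$ and $\|e\|_\infty\le R/n$. Independently for each $j$, replace $f_j$ by an average $\tilde f_j$ of $s_j$ independent draws with mean $f_j$. The vector $y=v-f_0+P\sum_j\tilde f_j$ always lies in one of the spaces above, and
\[
\E y=f-f_0-e,\qquad \E\|y\|_n\le\|f-f_0\|_n+\frac Rn+P\Delta,\qquad \|y\|_\infty\le R\Big(3+2\sum_jh_j\Big).
\]
Average the inequality for $\ip\xi y_n$ over the draws, and add $\ip\xi e_n\le CMR/n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}

\noindent{\bf Part (a), $n\ge c_0^d$.} Use Lemma~\ref{lem:chain} with $\epsilon=1/2$, $L=0$ and $N=\lceil(n/d)^{1-\gamma}\rceil$. For $c_0$ large, $N\ge136^D$ and $d+\log n\le C\log N$. Add the neurons of $W_0$ to $V_0$, and take $s_j=\lceil N/(d2^j)\rceil$ in Lemma~\ref{lem:sample}. Then
\[
\Lambda\le t+CN+C\sum_{j\le J}s_j\,dj\le t+CN+CdJ^2\le CtN .
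\]
Also $\Delta^2\le Cd^{-1}N^{-1-3/D}\le CN/n$ and $\sum_jh_j\le CJd^{-1}N^{-1/D}\le C$. The claim follows because $N/n\le C\bar r_n$.

\medskip\noindent{\bf Part (a), $n<c_0^d$ and $p=1$.} Here $\sqrt{\log(2d)/n}\le C\bar r_n\le C$. For $0<s\le1/(8M)$, Lemma~\ref{lem:aux}(v) and (vi) give
\[
\E\exp\Big(s\sup_{\|w\|_1\le1}\Big|\sum_i\xi_i\phi_w(x_i)\Big|\Big)\le\E\exp\Big(4s\Big\|\sum_i\zeta_i\xi_ix_i\Big\|_\infty\Big)\le2d\,e^{16ns^2M^2},
\]
where the $\zeta_i$ are independent random signs. Take $s$ to be a small multiple of $M^{-1}\sqrt{\log(2d)/n}$. Markov's inequality gives $\sup_w|\ip\xi{\phi_w}_n|\le CMt\bar r_n$ with probability at least $1-e^{-t}$, which suffices.

\medskip\noindent{\bf Part (b).} Take
\[
\epsilon=\frac1{\log d},\qquad N=\lceil d^{-10}n^{1-\gamma}\rceil,\qquad L=D\Big(\frac12\log d+4\log\log d\Big),\qquad t=\log n .
\]
By Lemma~\ref{lem:kappa}, the sets in Lemma~\ref{lem:chain} have $\Delta_j\le C\epsilon\,\tau(N)e^{-j}$ for $j\ge1$.

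Apply Proposition~\ref{prop:width} to the empirical measure, and add its space to $V_0$. The neurons of $W_0$ can then be replaced by their remainders. These form a set $E_0$ with $|E_0|\le Ne^L$, $\Delta_0\le(1+o(1))\tau(N)$ and $h_0\le2$.

Choose $s_0=N$, and $s_j=\lceil\epsilon N2^{-j}\rceil$ for $j\ge1$. The levels $j\ge1$ contribute at most $C\epsilon NL+C_d\log^2n$ to $\Lambda$, and at most $C\epsilon\tau(N)^2/N$ to $\Delta^2$. Therefore
\[
\Lambda\le(1+o(1))\frac{Nd\log d}2,\qquad \Delta^2\le(1+o(1))\frac{\tau(N)^2}N,\qquad \sum_jh_j\le2+o(1).
\]
It follows that $\Lambda/n=o(1)r_n$ and
\[
\varsigma\Delta\sqrt{2\Lambda/n}\le(1+o(1))\,\varsigma\,\tau(N)\sqrt{d\log d/n}=(1+o(1))\,r_n/R .
\]
Lemma~\ref{lem:sample} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:norm}}

Let $\B_r=\{f\in\B(1):\|f\|_\rho^2\le r\}$. With independent random signs $\zeta_i$, define
\[
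Z(r)=\sup_{f\in\B_r}\big|\|f\|_\rho^2-\|f\|_n^2\big|,\qquad \mathcal R(r)=\E\sup_{f\in\B_r}\ip\zeta f_n .
\]
If $Z(r)\le\epsilon r$, rescaling shows that $\|f\|_\rho^2\le\max\{r,\|f\|_n^2/(1-\epsilon)\}$ on $\B(1)$. Lemma~\ref{lem:aux}(vi) gives $\E Z(r)\le8\mathcal R(r)$. Lemma~\ref{lem:aux}(vii) gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:tal}
Z(r)\le2\E Z(r)+C\big(\sqrt{rt/n}+t/n\big).
\end{equation}

Let $Y=\sup_{f\in\B(1)}\ip\zeta f_n/(\sqrt{\bar r_n}\|f\|_n+\bar r_n)$. Then $Y\le1/\bar r_n$, and Proposition~\ref{prop:noise}(a) gives $\E Y^2\le C$. By Cauchy--Schwarz, $\mathcal R(r)\le C(\sqrt{\bar r_n(r+8\mathcal R(r))}+\bar r_n)$. Hence
\begin{equation}\label{eq:rad}
\mathcal R(r)\le C\big(\sqrt{r\bar r_n}+\bar r_n\big).
\end{equation}
Part (a) follows by taking $r$ to be a large multiple of $t\bar r_n$.

For (b), let $r=cn^{-\gamma}$. By \eqref{eq:tal} with $t=\log n$, it suffices to show that $\E Z(r)/r\to0$ uniformly in $\rho_X$. Fix $0<\epsilon\le1/2$ and split $y^2=\min\{y^2,\epsilon^2\}+\varphi(y)$. The first function is $2\epsilon$-Lipschitz, so it contributes at most $8\epsilon\mathcal R(r)$ to $\E Z(r)$. The second satisfies
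\[
|\varphi(y)-\varphi(y')|\le6\epsilon\,y'^2\qquad\text{whenever }|y-y'|\le\epsilon^2 .
\]
Since $\B(1)$ is bounded and equicontinuous, $\B_r$ contains a uniform $\epsilon^2$-net whose size is bounded by some $K=K(d,\epsilon)$. For each member $f$ of the net, $f^2$ and $\varphi(f)$ have variance at most $r$. Therefore
\[
\E Z(r)\le8\epsilon\mathcal R(r)+12\epsilon r+CK\sqrt{r/n}.
\]
By \eqref{eq:rad}, $\mathcal R(r)/r$ is bounded in $n$, and $nr\to\infty$. Let $n\to\infty$ and then $\epsilon\to0$. \qed

\section{Proof of the lower bound}\label{app:lower}

Choose a positive continuous probability density $\mu$ with $I:=I(\mu)\ge\frac12\kappa_d^{2D/3}$. Let $\rho_X$ be the law of $a(u)u$ for $u\sim\mu$, and regard functions of $x$ as functions of $u$. Put $N=k^DI/D!$. Neuron directions will be drawn from the even probability density
\[
\nu=B^D\,\Fk(A^D)/I=B^{D+3}/(b^2I).
\]
The neuron $\varphi_v=\phi_{b(v)v}\in\B(1)$ and its high-frequency part are
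\[
\varphi_v(u)=a(u)b(v)\,\sigma(\ip uv),\qquad h_v(u)=a(u)b(v)\,\frac{\psi\big(kA(u)B(v)\ip uv\big)}{kA(u)B(v)} .
\]
Write $\bar h_v=h_v/\|h_v\|_\rho$.

\subsection{Near orthogonality}

\begin{lemma}\label{lem:atoms}
Fix $d\ge4$ and $0<\eta<1$.
\begin{enumerate}
\item[(i)] As $k\to\infty$, uniformly in $v$, the ratio $\|h_v\|_\rho/\tau_k$ tends to $1$, and $\ip{\varphi_v}{h_v}_\rho/\tau_k^2$ tends to a limit that is at least $1$.
\item[(ii)] For all $f$, $\ \E_{v\sim\nu}\ip f{h_v}_\rho^2\le C\tau_k^2\|f\|_\rho^2/N$.
\item[(iii)] For large $k$ and all $v$, $\ \Pr_{v'\sim\nu}\{|\ip{\bar h_v}{\bar h_{v'}}_\rho|>\eta\}\le CN^{-1}(2/\eta)^D(e/D)^{D/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Substitute $t=k\ip uv$, and use $b^2B^{-3}\Fk(\mu a^2A^{-3})=1$. This gives $k^3\|h_v\|_\rho^2\to q_d\|\psi\|_2^2$ and $k^3\ip{\varphi_v}{h_v}_\rho\to q_d\int\sigma\psi$. Now apply \eqref{eq:psinorm}.

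(ii) Let $f$ and $g$ be unit vectors of $L^2(\mu)$ and $L^2(\nu)$. Define two functions on $\R^d$ by
\[
F(rA(u)u)=(f\sqrt\mu\,A^{-d/2})(u)\,r^{-d-1}1_{\{r>1\}},\qquad G(sB(v)v)=(g\sqrt\nu\,B^{-d/2})(v)\,\vartheta(s)s^{-d}.
\]
Polar coordinates give $\|F\|_2^2=|\Sp|/(d+2)$ and $\|G\|_2^2\le16d|\Sp|$. Together with \eqref{eq:psi}, they also give
\[
\E_{v\sim\nu}\big[g(v)\ip f{h_v}_\rho\big]=-\frac1{\pi k\sqrt I\,|\Sp|^2}\iint F(y)G(y')\cos(k\ip y{y'})\,dy\,dy' .
\]
By Plancherel's theorem, the double integral is at most $(2\pi/k)^{d/2}\|F\|_2\|G\|_2$ in absolute value. So the square of the left side is at most $C(2\pi)^dk^{-d-2}I^{-1}|\Sp|^{-2}$. By \eqref{eq:vol}, this is at most $C\tau_k^2/N$. Take the supremum over $g$.

(iii) By \eqref{eq:cordoba}, with inputs and neurons interchanged, the correlation is $O(1/(ks))$, where $s$ is the sine of the angle between $v$ and $v'$. Also $h_{-v'}=h_{v'}$. So we need only consider $\pm v'$ proportional to $v+z/k$, with $z$ in a fixed bounded subset of $v^\perp$.

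The substitution in (i) shows that, uniformly in $v$ and $z$,
\[
\ip{\bar h_v}{\bar h_{v'}}_\rho\longrightarrow\E\,\frac{\int\psi(t)\,\psi(t+A(u)B(v)\ip uz)\,dt}{\|\psi\|_2^2}=\E\cos\ip Yz,\qquad Y=yA(u)B(v)u .
\]
Here $u$ has density proportional to $A^D$ on $\Sp\cap v^\perp$. The variable $y>0$ is independent of $u$, with density $\Theta(y)^2/(\pi\|\psi\|_2^2y^4)\le3y^{-4}1_{\{y\ge1-1/d\}}$. The density $\pi_v$ of $Y$ on $v^\perp$ therefore satisfies
\[
\|\pi_v\|_\infty\le\frac{3(1-1/d)^{-D-3}}{D\,\omega_DB(v)^D\Fk(A^D)(v)}\le\frac C{\omega_DI\,\nu(v)} .
\]
Apply Lemma~\ref{lem:aux}(iii) with $s=D$. Since $(1+\frac1{D-1})^{D-1}\le e$ and $\|\pi_v\|_{D/(D-1)}^D\le\|\pi_v\|_\infty$, we obtain
\[
\int_{v^\perp}\big|\E e^{i\ip Yz}\big|^D\,dz\le(2\pi)^D(e/D)^{D/2}\|\pi_v\|_\infty .
\]
The set of $z$ where the limit exceeds $\eta/2$ in absolute value has volume at most $(2/\eta)^D$ times this bound. For large $k$, the corresponding $v'$ have $\nu$-measure at most $3\nu(v)k^{-D}|\Sp|^{-1}$ times that volume. The claim follows from \eqref{eq:vol}.
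\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Fix $0<\epsilon<1/10$. Let $d$ be large, and then let $n$ be large. Put
\[
\ell=\frac d2\log d,\qquad R'=(1-\epsilon)R,\qquad S=\lceil Ne^{-d/\log d}\rceil,\qquad N_1=\lceil Ne^{-2d/\log d}\rceil .
\]
By \eqref{eq:match}, both $\tau(N)$ and $\tau(N_1)$ equal $(1+o(1))\tau_k$. Choose $k=k(n)\to\infty$ so that
\begin{equation}\label{eq:snr}
\frac{nR'^2\tau_k^2}{2S^2\varsigma^2}\longrightarrow(1-3\epsilon)\ell\qquad(n\to\infty).
\end{equation}
Then $N^{2+3/D}=ne^{o(1)d}$. Consequently
\begin{equation}\label{eq:size}
\varrho^2:=\frac{R'^2\tau_k^2}S=(1+o(1))R'\varsigma\tau_k\sqrt{\frac{2(1-3\epsilon)\ell}n}=(1+o(1))(1-\epsilon)\sqrt{1-3\epsilon}\;r_n .
\end{equation}

\noindent{\bf Step 1: The prior.} Take the singular value decomposition $\varphi_v=\sum_js_jg_j(v)e_j$. Here $s_1\ge s_2\ge\cdots$, and $(g_j)$ and $(e_j)$ are orthonormal in $L^2(\nu)$ and $L^2(\rho_X)$. Let
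\[
\tilde\varphi_v=\varphi_v-\sum_{j\le N_1}g_j(v)\,s_je_j,\qquad\text{where}\quad s_je_j=\E_{v'\sim\nu}[g_j(v')\varphi_{v'}].
\]
Proposition~\ref{prop:width} gives $\sum_{j>l}s_j^2\le(1+\epsilon_d)^2\tau(l)^2$ for $l\ge N_0(d)$. In particular, $\E\|\tilde\varphi_v\|_\rho^2\le(1+o(1))\tau_k^2$. It also gives $s_j\le C\tau(j)/\sqrt j$ for large $j$, so $\sum_{j\le N_1}s_j\le C\tau_k\sqrt{N_1}$. By Lemma~\ref{lem:atoms}(ii),
\[
\big|\E\ip{\varphi_v-\tilde\varphi_v}{h_v}_\rho\big|\le\frac{C\tau_k}{\sqrt N}\sum_{j\le N_1}s_j=o(1)\tau_k^2 .
\]
Expanding the square and using Lemma~\ref{lem:atoms}(i), we get
\begin{equation}\label{eq:close}
\E\|\tilde\varphi_v/\tau_k-\bar h_v\|_\rho^2=o(1).
\end{equation}

Draw independent directions $v_1,\dots,v_S\sim\nu$ and random signs $\zeta_1,\dots,\zeta_S$, and set
\[
f=\frac{R'}S\sum_{i\le S}\zeta_i\tilde\varphi_{v_i},\qquad G=\sum_{i\le S}\zeta_i\bar h_{v_i}.
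\]
The Barron norm of $f$ is at most $R'(1+\|\Pi\|_{L^2(\nu)}/S)$, where $\Pi=\sum_i\zeta_i\sum_{j\le N_1}g_j(v_i)g_j$. Since $\E\|\Pi\|^2_{L^2(\nu)}\le SN_1=o(1)S^2$, we have $f\in\B(R)$ with probability $1-o(1)$. Moreover, \eqref{eq:close} and Lemma~\ref{lem:atoms}(ii) give
\begin{equation}\label{eq:fG}
\E\|f/\varrho-G/\sqrt S\|_\rho^2=o(1),\qquad \E\big(\|G\|_\rho^2/S-1\big)^2\le C/N .
\end{equation}

\noindent{\bf Step 2: Overlap with an independent neuron.} Let $Z_0=\zeta_0\ip{\bar h_{v_0}}G_\rho$, where $(\zeta_0,v_0)$ is one more independent draw. Given $v_0$, this is a sum of $S$ independent copies of a symmetric variable $Y$ with $|Y|\le1$.

Put $\eta=(\log d)^{-4}$. By Lemma~\ref{lem:atoms}, uniformly in $v_0$ and for $0\le s\le d\log^2d$,
\[
S\Pr\{|Y|>\eta\}\le e^{-(1-o(1))\ell},\qquad S\,\E\big[(\cosh sY-1)1_{\{|Y|\le\eta\}}\big]\le Cs^2e^{s\eta}S/N\le1 .
\]
Use a union bound for the terms larger than $\eta$, and Chernoff's bound with $s=d\log^2d$ for the others. This gives $\Pr\{Z_0>\epsilon\}\le e^{-(1-o(1))\ell}$. For $s_*=(1-2\epsilon)\ell$, the same two estimates give $\E e^{s_*Z_0}\le e^2$.

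Define $\Psi(z)=s_*(1+\epsilon z)1_{\{z>\epsilon\}}$. By H\"older's inequality,
\begin{equation}\label{eq:mgf}
\E e^{\Psi(Z_0)}\le1+e^{s_*}\big(\E e^{s_*Z_0}\big)^\epsilon\Pr\{Z_0>\epsilon\}^{1-\epsilon}\le2 .
\end{equation}

\noindent{\bf Step 3: The posterior mean is small.} Generate the data $\mathbf z$ from the target $f$. Draw $G'$ from the posterior law of $G$ given $\mathbf z$, and put $Z=\zeta_1\ip{\bar h_{v_1}}{G'}_\rho$. Then $G'$ has the same law as $G$. By exchangeability,
\begin{equation}\label{eq:replica}
\E\big\|\E[G\mid\mathbf z]\big\|_\rho^2=\E\ip G{G'}_\rho=S\,\E Z .
\end{equation}

Consider a second joint law $\mathbb P_0$. Under it, the summand $f_1=R'\zeta_1\tilde\varphi_{v_1}/S$ is omitted when the labels are generated, and $G'$ is drawn from the same kernel given $\mathbf z$. Thus $G'$ is independent of $(\zeta_1,v_1)$ under $\mathbb P_0$. The density $\mathcal L$ of the true law with respect to $\mathbb P_0$ satisfies
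\[
\log\mathcal L=\frac{n\|f_1\|_n^2}{2\varsigma^2}+\frac{n\ip\xi{f_1}_n}{\varsigma^2}.
\]
We have $\sup|\bar h_v|^2=O(k)$ and $k/n\to0$, so $\|\bar h_{v_1}\|_n^2\to1$ in mean square. By \eqref{eq:close} and \eqref{eq:snr}, the first term is within $o(1)\ell$ of $(1-3\epsilon)\ell$ in $L^1$. The second term is centered, with variance at most $C\ell$. Hence $\E(\log\mathcal L-s_*)_+=o(1)\ell$.

Let $\Xi(G')$ be the mean of $\exp\Psi(\zeta_0\ip{\bar h_{v_0}}{G'}_\rho)$ over $(\zeta_0,v_0)$, and let $T=e^{\Psi(Z)}/(\Xi(G')\mathcal L)$. Then $\E\,\Xi(G')\le2$ by \eqref{eq:mgf}. Independence under $\mathbb P_0$ gives $\E T=1$. Since $\Psi(Z)=\log\mathcal L+\log\Xi(G')+\log T$,
\[
\epsilon s_*Z\,1_{\{Z>\epsilon\}}=(\Psi(Z)-s_*)_+\le(\log\mathcal L-s_*)_++\Xi(G')+T .
\]
Taking expectations gives $\E Z\le\epsilon+o(1)$. By \eqref{eq:replica} and \eqref{eq:fG},
\begin{equation}\label{eq:nothing}
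\E\big\|\E[f\mid\mathbf z]\big\|_\rho^2\le(\epsilon+o(1))\varrho^2 .
\end{equation}

\noindent{\bf Step 4: From the prior to the minimax risk.} The event $\mathcal A=\{f\in\B(R),\ \|f\|_\rho\le2\varrho\}$ has probability $1-o(1)$. By \eqref{eq:fG}, $\E(\|f\|_\rho/\varrho-1)^2=o(1)$.

Given an estimator, let $\hat f$ be its projection on the ball of radius $2\varrho$ in $L^2(\rho_X)$. On $\mathcal A$ the projection does not increase the loss. So the worst-case risk of the estimator over $\B(R)$ is at least
\[
\E\big[1_{\mathcal A}\|\hat f-f\|_\rho^2\big]\ge(1-o(1))\varrho^2-2\E\ip{\hat f}{\E[f\mid\mathbf z]}_\rho\ge\big(1-4\sqrt\epsilon-o(1)\big)\varrho^2,
\]
where the last step uses \eqref{eq:nothing}. Insert \eqref{eq:size} and let $\epsilon\to0$. \qed

\section{Auxiliary lemmas}

\begin{lemma}[Known results]\label{lem:aux}\
\begin{enumerate}
\item[(i)] (Haussler, 1995.) Let $W\subset\R^d$ lie in $l$ affine hyperplanes, let $\alpha$ be a probability measure on $\R^d\times\R$, and let $K\ge1$. There is a set $W'\subset W$ of at most $K$ points such that each $w\in W$ has some $w'\in W'$ with
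\[
\alpha\{(x,t):\Hv(\ip wx-t)\ne\Hv(\ip{w'}x-t)\}\le30\,(l/K)^{1/D}.
\]
\item[(ii)] (Busemann's intersection inequality.) For positive continuous $f$ on $\Sp$, $\|\Fk f\|_{L^d}\le\|f\|_{L^{d/(d-1)}}$.
\item[(iii)] (Beckner, 1975.) Let $s\ge2$ and $1/r+1/s=1$. On $\R^D$, the transform $\hat f(z)=\int f(y)e^{-2\pi i\ip yz}dy$ satisfies $\|\hat f\|_s\le(r^{1/r}s^{-1/s})^{D/2}\|f\|_r$.
\item[(iv)] (Jackson's theorem in $L^1$; DeVore and Lorentz, 1993.) For every integer $l\ge1$, some polynomial $q$ of degree less than $l$ has $\int_{-4}^4|\Hv-q|\le C/l$.
\item[(v)] (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10.) For independent centered $\xi_i$ satisfying \eqref{eq:moment}, $y\in\R^n$ and $t>0$,
\[
\Pr\big\{\ip\xi y_n>\varsigma\sqrt{2t/n}\,\|y\|_n+Mt\|y\|_\infty/n\big\}\le e^{-t}.
\]
Also $\E e^{s\xi_i}\le e^{s^2\varsigma^2}$ for $|s|\le1/(2M)$.
\item[(vi)] (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12.) Let $F\ge0$ be convex and increasing, and let $\zeta_i$ be independent random signs. For independent processes $U_i$,
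\[
\E F\big(\sup|{\textstyle\sum}(U_i-\E U_i)|\big)\le\E F\big(2\sup|{\textstyle\sum}\zeta_iU_i|\big).
\]
For $1$-Lipschitz maps $\varphi_i$ vanishing at $0$ and bounded $T\subset\R^n$,
\[
\E F\big(\sup_{t\in T}|{\textstyle\sum}\zeta_i\varphi_i(t_i)|\big)\le\E F\big(2\sup_{t\in T}|{\textstyle\sum}\zeta_it_i|\big).
\]
\item[(vii)] (Talagrand--Bousquet inequality; Boucheron et al., 2013, Theorem 12.5.) Let $Z$ be the supremum of $|\frac1n\sum_if(x_i)-\E f|$ over a separable class of $[0,1]$-valued functions with variance at most $r$. Then $Z\le2\E Z+C(\sqrt{rt/n}+t/n)$ with probability at least $1-e^{-t}$.
\end{enumerate}
\end{lemma}

In (i), the sets $\{(x,t):\ip wx>t\}$, with $w$ in one hyperplane, have VC dimension at most $D$ (Wenocur and Dudley, 1981). Haussler's theorem bounds their $\epsilon$-packing number by $e(D+1)(2e/\epsilon)^D\le(30/\epsilon)^D$. Statement (ii) is the intersection inequality for the star body with radial function $f^{1/(d-1)}$; see Gardner (2006, Section 9.4).

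\end{document}
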